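# On the KKT residual of the Newton–Lagrange method in several variables when Lagrange multipliers do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Martínez, Santos and Svaiter proved that, with one variable and one constraint, the KKT residual of the Newton–Lagrange method has a nonzero limit at a root of finite multiplicity that admits no multiplier. We extend this result to any number of variables and equality constraints. We consider minimizers without multipliers at which the leading Taylor form of the singular constraints has no nonzero root in the kernel of the Jacobian. We study every sequence that converges to such a point other than Q-quadratically, an exception that cannot occur with a single constraint. If the Jacobian has corank one, the residual does not tend to zero. If, in addition, the form is quadratic, every accumulation point of the residuals is at least $\tan(\pi/10)$ times the objective gradient, in a natural seminorm. With more variables than constraints this constant is attained from an open set of initial points, and then no other choice of multipliers makes the residual vanish. For square systems of any corank, the one-dimensional formula persists along regular directions. A polynomial example of corank two shows that the residual may otherwise tend to zero.

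**Keywords:** equality constraints; Newton–Lagrange method; approximate KKT conditions; abnormal minimizers; stopping criteria

**AMS Subject Classification:** 90C30; 90C46; 90C55; 65H10

## 1. Introduction

An optimization code cannot measure its distance to a solution, so it stops when the Karush–Kuhn–Tucker (KKT) conditions are nearly satisfied. This is reasonable even if Lagrange multipliers do not exist, because every local minimizer can be approached by points with arbitrarily small KKT residual [1,4]. Whether a given method produces such points is a separate question. Affirmative answers are known for augmented Lagrangian, penalty–barrier and globalized stabilized sequential quadratic programming (SQP) methods, among others [3,4,7,10].

For the Newton–Lagrange (pure SQP) method, Andreani, Martínez, Santos and Svaiter [3, Section 3] obtained a negative answer. With one variable and one constraint, they computed the limit of the residual along every sequence that converges to a multiple root. This is the result that we improve. The closest later work is by Andreani, Martínez and Santos [2]. They gave examples in which the primal iterates converge to a strict local minimizer and no dual sequence drives the gradient of the Lagrangian to zero. Studies of critical multipliers [9] and of the local rate of stabilized SQP [13] assume that multipliers exist. We know of no earlier extension of the theorem of [3] to a general class of problems in several variables.

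We work under Assumption A of Section 2, which says that the constraints have a definite singularity of some order $\nu$. We consider sequences that converge to the singular point, but not Q-quadratically. The results are the following.

- For square systems of any corank, the formula of [3] holds if the iterates approach along regular directions (Theorem 3.4).
- If the corank is one, the residual does not tend to zero, whatever the dimension and the order (Theorem 4.2). This fails for corank two (Example 4.8).
- If the corank is one and $\nu=2$, the relative residual is asymptotically at least $\tan(\pi/10)\approx0.325$, in a natural seminorm (Theorem 4.4). With more variables than constraints, this value replaces the value $1/3$ of [3] on an open set of initial points (Theorem 4.5).
- If the corank is one and $\nu\ge6$, the residual is eventually bounded away from zero, provided that a generic nondegeneracy condition holds (Theorem 4.6).

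The behaviour in Theorem 4.5 is of the kind exhibited in [2]. We claim no priority for its occurrence, or for its constants, in the model problem of minimizing $x_1$ subject to $\|x\|^2=0$. Our contribution is its attractivity in general problems and the lower bound for all the sequences above. The rescaling that we use is classical for Newton's method at singular roots [6,8,11]. The squeezing argument in Lemma 4.3 is familiar from monotonically decomposable maps [12], and the treatment of vanishing perturbations is standard [5].

Section 2 fixes the setting. In Section 3 we reduce the iteration to a limit map and treat square systems. Section 4 deals with corank one, and Section 5 contains conclusions.

*Notation:* The norm $\|\cdot\|$ is Euclidean, $h'$ is the Jacobian of $h$, and $\nabla h=(h')^{\mathrm T}$. A superscript $+$ marks the next iterate.

## 2. Background

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, with $m\le n$. Our problem is

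$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0. \tag{1}$$

With $L=f+\lambda^{\mathrm T}h$, the Newton–Lagrange method sets $x^{k+1}=x^k+d^k$, where

$$\nabla^2_{xx}L(x^k,\lambda^k)d^k+\nabla h(x^k)\lambda^{k+1}=-\nabla f(x^k),\qquad h'(x^k)d^k=-h(x^k). \tag{2}$$

A *Newton–Lagrange sequence* is an infinite sequence for which all these linear systems are nonsingular. The residual is $r^k=\nabla_xL(x^k,\lambda^k)$, and the approximate KKT stopping test is

$$\max\{\|r^k\|,\|h(x^k)\|\}\le\varepsilon. \tag{3}$$

For an integer $\nu\ge2$ put

$$\gamma=1-\frac1\nu,\qquad \theta_*=\frac{\gamma^{\nu-1}}{1-\gamma^\nu},\qquad \Gamma_\nu=1-\theta_*.$$

Bernoulli's inequality gives $\gamma^{1-\nu}\ge2$. Hence

$$(1+\gamma)\gamma^{\nu-1}<1, \tag{4}$$

which is equivalent to $\Gamma_\nu>0$. The result of [3] is that $r^k\to\Gamma_\nu f'(x^*)$ when $n=m=1$ and $x^k$ converges to a root $x^*$ of $h$ of multiplicity $\nu$.

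Let $x^*=0$ be a feasible point at which $h'(0)$ has rank $m-\ell$. We call $\ell\ge1$ the *corank*. Let $T=\ker h'(0)$, let $\Pi$ be the orthogonal projector onto $T$, and put

$$g=\Pi\nabla f(0).$$

Lagrange multipliers exist at $0$ if and only if $g=0$.

Take an orthogonal matrix $(W\ V)$ such that the $\ell$ columns of $W$ span $\ker\nabla h(0)$. Split the constraints and the multipliers as

$$\varphi=W^{\mathrm T}h,\quad \psi=V^{\mathrm T}h,\qquad \alpha=W^{\mathrm T}\lambda,\quad\beta=V^{\mathrm T}\lambda .$$

Then $\varphi'(0)=0$, while $\psi'(0)$ vanishes on $T$ and is invertible on $T^\perp$.

**Assumption A.** For some $\nu\ge2$, $f$ is $C^2$ and $h$ is $C^\nu$ near $0$, and:

1. The derivatives of $\varphi$ of order less than $\nu$ vanish at $0$.
2. If $\hat P$ is the homogeneous Taylor polynomial of degree $\nu$ of $\varphi$ and $P=\hat P|_T$, then $P(\xi)\ne0$ for all nonzero $\xi\in T$.
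3. $g\ne0$.

This assumption is in force throughout. It makes $0$ an isolated feasible point, and hence a strict local minimizer without multipliers. For $n=m=1$ it is the setting of [3].

The case $\ell=1$, $\nu=2$ is the least degenerate way for multipliers to fail to exist. Indeed, let $0$ be a local minimizer of corank one without multipliers, and suppose that the restriction $Q$ of $\nabla^2\varphi(0)$ to $T$ is nonsingular. Then $Q$ is definite, so Assumption A holds. To see this, suppose that $Q$ is indefinite and take $e\in T\setminus\{0\}$ with $e^{\mathrm T}Qe=0$. The implicit function theorem, applied to $(\tau^{-2}\varphi(\tau v),\tau^{-1}\psi(\tau v))$ at $(\tau,v)=(0,e)$, gives feasible points $\tau(e+o(1))$ for both signs of $\tau$. Thus $g^{\mathrm T}e=0$. Such vectors $e$ span $T$, so $g=0$, a contradiction.

## 3. Newton's method near a minimizer without multipliers

Write $x=\xi+y$ with $\xi=\Pi x$. For $\xi\ne0$ define

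$$s=\|\xi\|,\qquad e=\xi/s,\qquad \kappa=s^{\nu-1}\alpha,\qquad \sigma(x)=\max\{s,\|y\|/s\}.$$

We call $z=(e,\kappa)$ the *state* of $(x,\lambda)$. We first determine how the iterates can approach the solution.

**Lemma 3.1.** *Let a Newton–Lagrange sequence satisfy $x^k\to0$. Then either $\|x^{k+1}\|=O(\|x^k\|^2)$, or*

$$\sigma(x^k)\to0\quad\text{and}\quad\liminf s_{k+1}/s_k>0. \tag{5}$$

*If $\ell=m$, in particular if $m=1$, then (5) holds.*

*Proof.* Nonsingularity of (2) implies $x^k\ne0$. The linearized constraints and Taylor's formula give

$$\psi'(x)x^+=O(\|x\|^2),\qquad \varphi'(x)x^+=(\nu-1)\hat P(x)+o(\|x\|^\nu).$$

The first relation yields

$$\|y^+\|=O(\|x\|^2+\|x\|\|x^+\|). \tag{6}$$

Choose $c>0$ such that $\|\hat P(x)\|\ge c\|x\|^\nu$ whenever $\|y\|\le c\|x\|$. Since $\varphi'(x)=O(\|x\|^{\nu-1})$, the second relation gives $\|x^+\|\ge c'\|x\|$ for small $x$ in this cone, with $c'>0$. Then (6) gives $\|y^+\|=O(\|x\|\|x^+\|)$, so $x^+$ lies in the cone too. Therefore (5) holds if the cone is visited infinitely often. This is the case when $\ell=m$, because then $y=0$. Otherwise $\|y^{k+1}\|>c\|x^{k+1}\|$ for large $k$, and (6) gives quadratic convergence. ∎

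We call a Newton–Lagrange sequence that satisfies (5) *tangential*. These are exactly the sequences that converge to $0$ but not Q-quadratically.

In the unknowns $\delta=d/s$, $\hat\kappa=s^{\nu-1}\alpha^+$ and $\beta^+$, system (2) reads

$$s\nabla^2_{xx}L(x,\lambda)\,\delta+s^{1-\nu}\nabla\varphi(x)\hat\kappa+\nabla\psi(x)\beta^+=-\nabla f(x), \tag{7}$$

$$s^{1-\nu}\varphi'(x)\delta=-s^{-\nu}\varphi(x),\qquad \psi'(x)\delta=-\psi(x)/s. \tag{8}$$

As $\sigma(x)\to0$ we have, uniformly in $e$,

$$\begin{gathered}s^{-\nu}\varphi(x)=P(e)+o(1),\qquad s^{1-\nu}\varphi'(x)=\hat P'(e)+o(1),\qquad \psi(x)/s=o(1),\\ s\nabla^2_{xx}L(x,\lambda)=\nabla^2(\kappa^{\mathrm T}\hat P)(e)+o(1+\|\kappa\|+\|\beta\|).\end{gathered} \tag{9}$$

In the same way, the residual satisfies

$$\Pi r=g+\nabla P(e)\kappa+o(1+\|\kappa\|+\|\beta\|). \tag{10}$$

This leads to the *model system* in $(\delta,\hat\kappa)\in T\times\mathbb R^\ell$:

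$$\nabla^2(\kappa^{\mathrm T}P)(e)\delta+\nabla P(e)\hat\kappa=-g,\qquad P'(e)\delta=-P(e). \tag{11}$$

It is the Newton–Lagrange system for minimizing $g^{\mathrm T}\xi$ subject to $P(\xi)=0$. By Euler's identity, $P'(e)(e+\delta)=(\nu-1)P(e)$, so $e+\delta\ne0$. On the open set $\mathcal D$ of states at which (11) is nonsingular, define the smooth maps

$$q(z)=\|e+\delta\|,\qquad M(z)=\left(\frac{e+\delta}{q(z)},\ q(z)^{\nu-1}\hat\kappa\right). \tag{12}$$

**Lemma 3.2.** *For every compact $\mathcal K\subset\mathcal D$ there is a constant $\Lambda_{\mathcal K}$ with the following property. Fix $\Lambda>0$, and consider points with $z\in\mathcal K$ and $\|\beta\|\le\Lambda$. If $\sigma(x)$ is small enough, then (2) is nonsingular and $\|\beta^+\|\le\Lambda_{\mathcal K}$. Moreover, uniformly as $\sigma(x)\to0$,*

$$z^+=M(z)+o(1),\qquad s^+/s=q(z)+o(1),\qquad \|y^+\|/s^+=O(s).$$

*Proof.* By (9), the coefficients of (7)–(8) converge uniformly to those of a system that depends only on $z$. In that system, the last equation says that $\delta\in T$. The $T$-component of (7) and the first equation of (8) then form (11). Finally, the $T^\perp$-component of (7) determines $\beta^+$. The limit system is therefore nonsingular, with inverse and solution bounded on $\mathcal K$. This proves all the assertions except the last, which follows from (6). ∎

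Call a compact set $\mathcal K\subset\mathcal D$ a *trap* if $M(\mathcal K)\subset\operatorname{int}\mathcal K$. The next lemma transfers information from $M$ to the true iteration.

**Lemma 3.3.** *Let $\mathcal K$ be a trap, and let $\bar z$ be a state whose orbit under $M$ is defined and enters $\operatorname{int}\mathcal K$.*

(a) *Suppose that a tangential sequence has a subsequence along which $z^k\to\bar z$ and $\beta^k$ is bounded. Then $z^k\in\mathcal K$ for large $k$, the whole sequence $\{\beta^k\}$ is bounded, and*

$$z^{k+1}-M(z^k)\to0,\qquad s_{k+1}/s_k-q(z^k)\to0.$$

*The set $\Omega$ of accumulation points of $\{z^k\}$ satisfies $M(\Omega)=\Omega$.*

(b) *Suppose that $q<1$ on $\mathcal K$. For each $\Lambda>0$ there is $\eta>0$ such that every initial point with $\|z^0-\bar z\|<\eta$, $\|\beta^0\|<\Lambda$ and $\sigma(x^0)<\eta$ generates a tangential sequence that satisfies the conclusions of (a).*

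*Proof.* Let $M^J(\bar z)\in\operatorname{int}\mathcal K$. Apply Lemma 3.2 on compact neighbourhoods of $\bar z,\dots,M^{J-1}(\bar z)$. From a point with state near $\bar z$, bounded $\beta$ and small $\sigma$, the next $J$ steps are well defined. They lead to a point with state in $\mathcal K$, with $\|\beta\|\le\Lambda'$ for a fixed $\Lambda'\ge\Lambda_{\mathcal K}$, and with $\sigma$ as small as we wish.

Since $M(\mathcal K)$ is a compact subset of $\operatorname{int}\mathcal K$, Lemma 3.2 also provides $\sigma_0>0$ such that the conditions $z\in\mathcal K$ and $\|\beta\|\le\Lambda'$ pass to the next iterate whenever $\sigma(x)\le\sigma_0$. In (a) we have $\sigma(x^k)\to0$, so these conditions hold for all large $k$. The two limits follow from Lemma 3.2, and the first one gives $M(\Omega)=\Omega$ by compactness.

For (b), reduce $\sigma_0$ so that also $s^+\le\bar qs$ and $\|y^+\|/s^+\le Cs$, with $\bar q<1\le C$. If $\sigma\le\sigma_0/C$ on entering $\mathcal K$, induction shows that $\sigma\le\sigma_0$ from then on and that $\sigma(x^k)\to0$. The sequence is thus tangential, and the previous argument applies. ∎

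For square systems the dual recursion is affine, and we can treat it directly.

**Theorem 3.4.** *Let $m=n$. Consider a tangential sequence such that $P'(e)$ is nonsingular at every accumulation point $e$ of $\{e^k\}$. This condition is automatic if $\ell=1$. Then*

$$s_{k+1}/s_k\to\gamma\quad\text{and}\quad\Pi r^k\to\Gamma_\nu g .$$

*Proof.* Here $\dim T=\ell$. By (9), the square system (8) has a uniformly bounded inverse for large $k$, and $\delta^k=-e^k/\nu+o(1)$. Hence $s_{k+1}/s_k\to\gamma$ and $e^{k+1}-e^k\to0$.

Put $N_k=1+\|\kappa^k\|+\|\beta^k\|$. By Euler's identity, (7) becomes

$$s_k^{1-\nu}\nabla\varphi(x^k)\hat\kappa^k+\nabla\psi(x^k)\beta^{k+1}=-\nabla f(0)+\gamma\nabla\hat P(e^k)\kappa^k+o(N_k).$$

The matrix on the left is the transpose of that of (8). Let $\vartheta^k=\nabla P(e^k)\kappa^k$, whose norm is comparable to $\|\kappa^k\|$. We obtain

$$\|\hat\kappa^k\|+\|\beta^{k+1}\|\le C(1+\|\vartheta^k\|)+o(N_k).$$

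Projecting the same equation onto $T$ gives

$$\vartheta^{k+1}=\gamma^{\nu-1}(\gamma\vartheta^k-g)+o(N_k). \tag{13}$$

Take $\eta>0$ with $\gamma^\nu+C\eta<1$. The numbers $w_k=\|\vartheta^k\|+\eta\|\beta^k\|$ satisfy $w_{k+1}\le(\gamma^\nu+C\eta+o(1))w_k+O(1)$, so $N_k$ is bounded. Then (13) gives $\vartheta^k\to-\theta_*g$, and (10) completes the proof. ∎

For $n=m=1$, Theorem 3.4 is the result of [3]. When $n>m$, the primal step depends on the multipliers, and the limit map is no longer affine.

## 4. Failure of the approximate KKT conditions for corank one

Until Example 4.8 we assume that $\ell=1$. Thus $P$ and $\kappa$ are scalar, and $\dim T=n-m+1$.

**Lemma 4.1.** *Let $\sigma(x^k)\to0$, and let $\lambda^k$ be arbitrary multipliers for which $\nabla_xL(x^k,\lambda^k)$ is bounded. Then $\kappa^k$ and $\beta^k$ are bounded.*

*Proof.* We have $\nabla_xL=\nabla f(x)+s^{1-\nu}\nabla\varphi(x)\kappa+\nabla\psi(x)\beta$. The matrix that multiplies $(\kappa,\beta)$ differs by $o(1)$ from $(\nabla\hat P(e)\ \ \nabla\psi(0))$. The latter has full column rank, uniformly in $e$, because $e^{\mathrm T}\nabla\hat P(e)=\nu P(e)\ne0$ and $e^{\mathrm T}\nabla\psi(0)=0$. ∎

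Our first conclusion needs no further hypothesis on $P$.

**Theorem 4.2.** *Let $\ell=1$. There is no tangential sequence with $r^k\to0$.*

*Proof.* Suppose that $r^k\to0$. By Lemma 4.1 and (10), $\beta^k$ is bounded and $z^k$ approaches the compact set

$$\mathcal Z=\{(e,\kappa):\kappa\nabla P(e)=-g\}.$$

On $\mathcal Z$ we have $g^{\mathrm T}e=-\nu\kappa P(e)\ne0$. Hence $U(z)=|\kappa|\,|g^{\mathrm T}e|^{\nu-1}$ lies between two positive constants on $\mathcal Z$.

Fix $N$. Since $s_k\to0$, there are infinitely many $k$ with $s_{k+N}\le s_k$. By (5), the ratios $s_{j+1}/s_j$ are bounded above and away from zero within these blocks of $N$ steps. So $\delta^j$ and $\hat\kappa^j$ are bounded there. Taking limits in (7)–(8) along a subsequence of blocks, we obtain $N+1$ states in $\mathcal Z$. Each is related to the next as in (12), through some solution of (11), which need not be unique.

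Consider one of these steps. Multiply the first equation of (11) by $e^{\mathrm T}$ and use the second:

$$-(\nu-1)\kappa P(e)+\nu\hat\kappa P(e)=-g^{\mathrm T}e=\nu\kappa P(e).$$

Thus $\hat\kappa=(1+\gamma)\kappa$. Since $\nabla P(e)$ is parallel to $g$, the second equation also gives $g^{\mathrm T}(e+\delta)=\gamma g^{\mathrm T}e$. Therefore

$$U(z^+)=|\hat\kappa|\,|g^{\mathrm T}(e+\delta)|^{\nu-1}=(1+\gamma)\gamma^{\nu-1}U(z).$$

By (4), this cannot hold for $N$ consecutive steps in $\mathcal Z$ if $N$ is large. ∎

Test (3) needs only one small residual, so we also want to exclude subsequences that tend to zero. We begin with $\nu=2$.

Choose the sign of $W$ so that $P(\xi)=\frac12\xi^{\mathrm T}Q\xi$ with $Q$ positive definite on $T$. Define

$$\|\xi\|_Q=(\xi^{\mathrm T}Q\xi)^{1/2},\qquad \|r\|_*=\big((\Pi r)^{\mathrm T}Q^{-1}\Pi r\big)^{1/2}.$$

The method is invariant under linear changes of variables and under scaling of $f$. In the proofs for $\nu=2$ we may therefore assume that $Q=I$ and $\|g\|=1$.

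System (11) is now $\kappa\delta+\hat\kappa e=-g$, $e^{\mathrm T}\delta=-\frac12$, and it is nonsingular for $\kappa\ne0$. Put $u=\kappa e=\alpha\xi$, and write

$$v=-\frac{2u}{\|u\|^2}=ag+b,\qquad b\perp g,\qquad Z=\|b\|^2.$$

Solving (11), we find $\hat\kappa/\kappa=(1+a)/2$ and

$$\kappa(e+\delta)=\frac{1-a}{2}u-g=-\frac{(a+Z)g+(1-a)b}{a^2+Z}.$$

The last numerator has squared norm $(a^2+Z)(1+Z)$. Since $u^+=\hat\kappa(e+\delta)$, it follows that, for $a>0$,

$$q=\frac{\sqrt{1+Z}}2,\qquad v^+=\frac{4\,[(a+Z)g+(1-a)b]}{(1+a)(1+Z)}. \tag{14}$$

We also record that

$$\|g+u\|^2=\frac{(a-2)^2+Z}{a^2+Z},\qquad \min_{t\in\mathbb R}\|g+te\|^2=\frac{Z}{a^2+Z}. \tag{15}$$

By (14), in every dimension $M$ induces the same map of $\mathcal H=(0,\infty)\times[0,\infty)$ into itself:

$$F(a,Z)=\big(2+\rho\chi,\ \rho^2(1-\chi^2)\big),\qquad \rho=\rho(a)=\frac{2(a-1)}{a+1},\qquad \chi=\frac{1-Z}{1+Z}.$$

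The function $\rho$ maps $(0,\infty)$ increasingly onto $(-2,2)$. The function $1-\chi^2=4Z/(1+Z)^2$ is increasing for $Z\in[0,1]$.

**Lemma 4.3.** (a) *Each of the sets*

$$\{(a,Z)\in\mathcal H:|\rho(a)|\le R,\ Z\le\bar Z\}\quad(1<R<2,\ \bar Z>R^2),\qquad \mathcal R=[2,\tfrac52]\times[\tfrac3{10},\tfrac34]$$

*is mapped by $F$ into its interior relative to $\mathcal H$.*

(b) *Suppose that $(a_k,Z_k)$ stays in a compact subset of $\mathcal H$ and that $(a_{k+1},Z_{k+1})-F(a_k,Z_k)\to0$. Then $(a_k,Z_k)$ converges to $(3,0)$ or to $(\sqrt5,\,5-2\sqrt5)$.*

*Proof.* (a) If $|\rho(a)|\le R$ with $1<R<2$, then $|a^+-2|\le R$ and $Z^+\le R^2$. Hence

$$|\rho(a^+)|\le\max\left\{\frac{2(R-1)}{3-R},\frac{2(R+1)}{R+3}\right\}<R. \tag{16}$$

On $\mathcal R$ we have $\rho\in[\frac23,\frac67]$ and $\chi\in[\frac17,\frac7{13}]$. So $a^+-2\in[\frac2{21},\frac6{13}]$ and $Z^+\in[\frac{160}{507},\frac{36}{49}]$, as required.

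(b) The set $\Omega$ of accumulation points is compact, and $F(\Omega)=\Omega$. We use repeatedly that every point of $\Omega$ is the image of a point of $\Omega$.

By (16), the maximum of $|\rho|$ on $\Omega$ cannot exceed $1$. Therefore $a\in[1,3]$ and $Z\le1$ on $\Omega$. It follows that $\rho\chi\ge0$ on $\Omega$, and so

$$\Omega\subset[2,3]\times[0,1],\qquad \tfrac23\le\rho\le1\ \text{ on }\Omega.$$

Suppose that $Z_k\to0$. Then $a^+=4a/(1+a)$ on $\Omega$. The least value $a_1$ of $a$ on $\Omega$ satisfies $a_1\ge4a_1/(1+a_1)$, so $a_1\ge3$ and $\Omega=\{(3,0)\}$.

Otherwise, choose $\zeta\in(0,\frac13)$ with $Z_k>\zeta$ infinitely often. On $[2,3]\times[\zeta,1]$ we have

$$Z^+\ge\frac{16\,\zeta}{9(1+\zeta)^2}>\zeta.$$

Hence, for large $k$, $Z_k>\zeta$ implies $Z_{k+1}>\zeta$. So $Z\ge\zeta$ on $\Omega$.

Let $\rho_1\le\rho_2$ and $Z_1\le Z_2$ be the extreme values of $\rho$ and $Z$ on $\Omega$. By monotonicity,

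$$Z_1\ge\frac{4\rho_1^2Z_1}{(1+Z_1)^2},\qquad Z_2\le\frac{4\rho_2^2Z_2}{(1+Z_2)^2}.$$

Since $Z_1>0$, this gives $2\rho_1\le1+Z\le2\rho_2$ on $\Omega$. Equivalently, $1/\rho_2-1\le\chi\le1/\rho_1-1$. Thus, on $\Omega$,

$$\rho_1(1/\rho_2-1)\le a-2\le\rho_2(1/\rho_1-1).$$

This interval has length

$$(\rho_2-\rho_1)(1/\rho_1+1/\rho_2-1)\le2(\rho_2-\rho_1).$$

As $\rho'(a)\le4/9$ for $a\ge2$, we get $\rho_2-\rho_1\le\frac89(\rho_2-\rho_1)$. So $\rho$ is constant on $\Omega$, with $1+Z=2\rho$ and $a=3-\rho$. The equation $\rho=\rho(a)$ becomes $\rho^2-6\rho+4=0$. Hence $\rho=3-\sqrt5$, $a=\sqrt5$ and $Z=5-2\sqrt5$. ∎

We can now prove the sharp lower bound.

**Theorem 4.4.** *Let $\ell=1$ and $\nu=2$. For every tangential sequence, every accumulation point $\bar r$ of $\{r^k\}$ satisfies*

$$\|\bar r\|_*\ge\tan(\pi/10)\,\|g\|_* . \tag{17}$$

*If some accumulation point has $\|\bar r\|_*<\|g\|_*$, then the whole sequence is in one of the following regimes:*

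$$\text{(I)}\qquad \frac{\|r^k\|_*}{\|g\|_*}\to\frac13,\qquad \frac{\|\xi^{k+1}\|_Q}{\|\xi^k\|_Q}\to\frac12;$$

$$\text{(II)}\qquad \frac{\|r^k\|_*}{\|g\|_*}\to\tan\frac\pi{10},\qquad \frac{\|\xi^{k+1}\|_Q}{\|\xi^k\|_Q}\to\frac{\sqrt5-1}2 .$$

*In regime (II), for any multipliers $\tilde\lambda^k$, every accumulation point $\tilde r$ of $\nabla_xL(x^k,\tilde\lambda^k)$ satisfies $\|\tilde r\|_*\ge\sin(\pi/10)\|g\|_*$.*

*Proof.* Suppose that $r^k\to\bar r$ along a subsequence and that $\|\bar r\|_*<1$. By Lemma 4.1 we may assume that, along this subsequence, $\beta^k$ is bounded and $z^k\to\bar z$. By (10), the corresponding vector $\bar u$ satisfies $\|g+\bar u\|<1$. Hence $g^{\mathrm T}\bar u<0$, that is, $\bar a>0$.

The states that lie over any of the sets of Lemma 4.3(a) form a trap, and $\bar z$ is interior to one of these traps. Lemmas 3.3(a) and 4.3(b) show that $(a_k,Z_k)$ converges to one of two points.

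At $(3,0)$, formulae (14) and (15) give $q=\frac12$ and $\|g+u\|=\frac13$. At $(\sqrt5,5-2\sqrt5)$ they give

$$q=\frac{\sqrt5-1}2,\qquad\|g+u\|^2=1-\frac2{\sqrt5}=\tan^2\frac\pi{10},\qquad \min_t\|g+te\|^2=\frac{3-\sqrt5}8=\sin^2\frac\pi{10}.$$

With (10), this proves the alternative between (I) and (II). Since $\tan(\pi/10)<\frac13<1$, it also proves (17). The last assertion follows by applying Lemma 4.1 and (10) to $\tilde\lambda^k$. ∎

In Euclidean terms, (17) implies

$$\liminf_{k\to\infty}\|r^k\|\ge\frac{\tan(\pi/10)}{\sqrt{\operatorname{cond}Q}}\ \min_\lambda\|\nabla f(0)+\nabla h(0)\lambda\|.$$

If $n=m$, only regime (I) occurs, by Theorem 3.4. For $n>m$, the next theorem shows that (17) cannot be improved for any problem in the class.

**Theorem 4.5.** *Let $\ell=1$, $\nu=2$ and $n>m$. There is an open subset $\mathcal G$ of the half-space $\{u\in T:g^{\mathrm T}u<0\}$, of full measure in it, with the following property. For every $\bar u\in\mathcal G$ and $\Lambda>0$ there is $\eta>0$ such that each initial point with*

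$$\|\alpha^0\xi^0-\bar u\|<\eta,\qquad\|\beta^0\|<\Lambda,\qquad\sigma(x^0)<\eta$$

*generates a Newton–Lagrange sequence that converges to $0$ in regime (II).*

*Proof.* For $u$ in the half-space, let $(a_j,Z_j)$ be the associated orbit of $F$. Let $\mathcal G$ be the set of those $u$ for which $Z_j>0$ for all $j$.

Each $Z_j$ is a real-analytic function of $u$ on the half-space. It is not identically zero: since $\dim T\ge2$, some $u$ lies over the fixed point $(\sqrt5,5-2\sqrt5)$. So $\mathcal G$ has full measure.

For $u\in\mathcal G$ the orbit cannot tend to $(3,0)$, because then $Z_{j+1}/Z_j\to4$. By Lemma 4.3 it tends to the other fixed point, and therefore enters $\operatorname{int}\mathcal R$. Conversely, an orbit that enters $\mathcal R$ never has $Z_j=0$, since both $\mathcal R$ and $\{Z=0\}$ are invariant. Hence $\mathcal G$ is open.

On $\mathcal R$ we have $q\le\sqrt7/4<1$. Apply Lemma 3.3(b) to the trap over $\mathcal R$ and to the two states $\pm(\bar u/\|\bar u\|,\|\bar u\|)$. The resulting sequences are tangential, and $(a_k,Z_k)$ eventually stays in $\mathcal R$. Lemma 4.3(b) then leaves only regime (II). ∎

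We turn to higher orders. If $n>m$, then $P$ has no zero on a connected sphere, so $\nu$ is even. From $\nu=6$ on, the one-dimensional behaviour is stable.

**Theorem 4.6.** *Let $\ell=1$ and $\nu\ge6$. Assume that $\nabla^2P(e)$ is nonsingular at every unit vector $e\in T$ for which $\nabla P(e)$ is parallel to $g$. Then zero is not an accumulation point of the residuals of any tangential sequence. Moreover, an open set of initial points, with $x^0$ arbitrarily close to $0$, generates tangential sequences with $\Pi r^k\to\Gamma_\nu g$.*

*Proof.* The set $\mathcal Z$ in the proof of Theorem 4.2 is nonempty, as one sees by maximizing $g^{\mathrm T}\xi$ subject to $|P(\xi)|=1$. Take $(\bar e,\bar\kappa)\in\mathcal Z$. Since $g^{\mathrm T}\bar e\ne0$, we can write $\xi=\tau\bar e+b$ with $b\perp g$. For $\tau$ near $1$,

$$P(\xi)=P(\bar e)\tau^\nu+\tfrac12\tau^{\nu-2}b^{\mathrm T}Sb+O(\|b\|^3).$$

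There is no term linear in $b$, because $\nabla P(\bar e)$ is parallel to $g$. The Hessian at $\bar e$ is thus block diagonal, and $S$ is nonsingular.

Use $b/\tau$ and $\theta=\alpha\tau^{\nu-1}/\bar\kappa$ as coordinates for states with $e$ near $\bar e$. By homogeneity, we may compute $M$ by taking a Newton step $d_0\bar e+d$, with $d\perp g$, for the model problem at $\tau=1$. For $b=0$ and $\theta>0$ the system is nonsingular and $d=0$. So $d=O(\|b\|)$ nearby, and up to terms $O(\|b\|^2)$ the equations are

$$1+\nu d_0=0,\qquad(\nu-1)\alpha d_0+\alpha^+=\bar\kappa,\qquad S\big[\alpha d+((\nu-2)\alpha d_0+\alpha^+)b\big]=0.$$

Consequently, in these coordinates,

$$\theta^+=\gamma^{\nu-1}(1+\gamma\theta)+O(\|b\|^2),\qquad b^+=\Big(1-\frac1{\gamma\theta}\Big)b+O(\|b\|^2).$$

The orbit of $(\bar e,\bar\kappa)$ keeps $b=0$ and converges to the fixed point $z^*=(\bar e,\theta_*\bar\kappa)$, where $q=\gamma<1$. The Jacobian of $M$ at $z^*$ is

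$$\operatorname{diag}\big(\gamma^\nu,\ (2-\gamma^{-\nu})I\big).$$

The number $\gamma^{-\nu}>1$ decreases with $\nu$, and $(6/5)^6<3$. So a small closed ball around $z^*$ is a trap on which $M$ is a contraction and $q<1$. Its only nonempty subset with $M(\Omega)=\Omega$ is $\{z^*\}$. Lemma 3.3(b) and (10) now give the second assertion.

Finally, suppose that $r^k\to0$ along a subsequence of a tangential sequence. By Lemma 4.1 and (10), along a further subsequence $\beta^k$ is bounded and $z^k$ tends to a point of $\mathcal Z$. Lemma 3.3(a) then gives $\Pi r^k\to\Gamma_\nu g\ne0$, a contradiction. ∎

For fixed $P$, the hypothesis on $\nabla^2P$ holds for almost every $g$, by Sard's theorem applied to $\nabla P$. The practical consequence of these results is the following.

**Corollary 4.7.** *For each tangential sequence covered by Theorem 3.4, 4.4 or 4.6, there is $\varepsilon_0>0$ such that test (3) with $\varepsilon<\varepsilon_0$ fails at every iteration.*

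*Proof.* These theorems give $\liminf\|r^k\|>0$. Moreover, the left side of (3) never vanishes. Otherwise the sequence would be constant from that iteration on, which contradicts $0\ne x^k\to0$. ∎

We finish by showing that the restriction to corank one cannot be removed from Theorem 4.2, nor the regularity condition from Theorem 3.4.

**Example 4.8.** Consider

$$\text{Minimize } x_1\quad\text{subject to}\quad16x_1^2-36x_1x_2^2+19x_2^4=0,\quad x_2^2=0.$$

Assumption A holds with $\ell=\nu=2$, $P=(16x_1^2,x_2^2)$ and $g=(1,0)$. At $x=(t^2,t)$ and $\lambda=(1/(4t^2),2)$ we have $h=(-t^4,t^2)$ and

$$h'=\begin{pmatrix}-4t^2&4t^3\\0&2t\end{pmatrix},\qquad\nabla^2_{xx}L=\begin{pmatrix}8/t^2&-18/t\\-18/t&43\end{pmatrix}.$$

The unique solution of (2) is $d=(-3t^2/4,-t/2)$, $\lambda^+=(1/t^2,2)$. So one iteration replaces $t$ by $t/2$. The residual is $r=(0,5t)$, which tends to zero although no multipliers exist. The iterates approach along the direction $(0,1)$, at which $P'$ is singular.

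## 5. Conclusions

The failure found in [3] is not peculiar to one variable. At definite singularities of corank one, the residual of a tangential Newton–Lagrange sequence never tends to zero. In the quadratic case its relative size has the sharp asymptotic lower bound $\tan(\pi/10)$, independently of the number of variables and constraints. When there are more variables than constraints, the bound is attained from an open set of initial points, and recomputing the multipliers does not repair the stopping test. Example 4.8 shows that no such statement holds for all singularities of corank two.

Some questions remain open. For $\nu=4$ and $n>m$ we have proved only that the residual does not converge to zero, and we have not excluded a subsequence that does. The same is true for $\nu\ge6$ without the hypothesis of Theorem 4.6. We have not analysed Q-quadratically convergent sequences, which Lemma 3.1 allows only when $\ell<m$. Finally, our results concern equality constraints and unit steps. The limit map of Section 3 may also be useful for studying damped iterations.

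## References

[1] R. Andreani, G. Haeser, and J.M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization 60 (2011), pp. 627–641.

[2] R. Andreani, J.M. Martínez, and L.T. Santos, *Newton's method may fail to recognize proximity to optimal points in constrained optimization*, Math. Program. 160 (2016), pp. 547–555.

[3] R. Andreani, J.M. Martínez, L.T. Santos, and B.F. Svaiter, *On the behaviour of constrained optimization methods when Lagrange multipliers do not exist*, Optim. Methods Softw. 29 (2014), pp. 646–657.

[4] R. Andreani, J.M. Martínez, and B.F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim. 20 (2010), pp. 3533–3554.

[5] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer, Berlin, 1999, pp. 1–68.

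[6] D.W. Decker and C.T. Kelley, *Newton's method at singular points. I*, SIAM J. Numer. Anal. 17 (1980), pp. 66–70.

[7] P.E. Gill, V. Kungurtsev, and D.P. Robinson, *A stabilized SQP method: global convergence*, IMA J. Numer. Anal. 37 (2017), pp. 407–443.

[8] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math. 35 (1980), pp. 95–111.

[9] A.F. Izmailov and E.I. Uskov, *Attraction of Newton method to critical Lagrange multipliers: fully quadratic case*, Math. Program. 152 (2015), pp. 33–73.

[10] R.W. Prado, S.A. Santos, and L.E.A. Simões, *On the fulfillment of the complementary approximate Karush–Kuhn–Tucker conditions and algorithmic applications*, J. Optim. Theory Appl. 197 (2023), pp. 705–736.

[11] G.W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal. 15 (1978), pp. 993–996.

[12] H.L. Smith, *The discrete dynamics of monotonically decomposable maps*, J. Math. Biol. 53 (2006), pp. 747–758.

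[13] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, preprint, arXiv:2611.36313, 2026.
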